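# An Exact Step-Size Threshold for Time Series Classification by Incremental Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The Incremental Credit Assignment (ICRA) scheme of Petridis and Kehagias maintains one credit per predictor, using scores in $[0,1]$ and a constant step $\gamma$. Their convergence theorem asserts that, for white errors, the credit of the predictor with the highest mean score tends to one with probability one. This is false in general, and we determine exactly which mean scores guarantee it. Let the bank be finite, let $0<\gamma<1$, and let $a_m>a_l$ be the two largest mean scores. Convergence holds for all independent, identically distributed score vectors with the given means if and only if

$$a_m-a_l\ \ge\ \frac{-\ln(1-\gamma^2)}{\ln\frac{1+\gamma}{1-\gamma}}\,\min\{a_m+a_l,\ 2-a_m-a_l\}.$$

The same condition, equality included, gives almost sure exponential convergence for all stationary ergodic scores.

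We also treat series in $\mathbb R^n$, not necessarily stationary, generated by one predictor of a finite or countable bank plus isotropic Gaussian noise. For Gaussian scores and $\gamma\le1/2$, we find in closed form the exact range of steps for which ICRA identifies the true predictor whenever every other predictor has infinite total squared distance from it.

## 1 Introduction

Suppose that a time series $y_1,y_2,\dots$ comes from one of $K$ known sources, that a predictor is available for each source, and that the source must be identified online. The ICRA scheme (Petridis & Kehagias, 1996) converts the error of predictor $k$ at time $t$ into a score $x_t^k\in[0,1]$. It then raises or lowers a credit $q_t^k$, with step $\gamma$, according to whether this score is above or below the credit-weighted average.

Theorem 2 of that paper assumes stationary errors that are independent over time. It states that $q_t^m\to1$ almost surely whenever the mean score $a_m=E(x_t^m)$ is the unique largest one. The proof infers that the limit of $q_t^m$ is positive from the positivity of every $q_t^m$. This inference is invalid, and the statement has counterexamples at every step $0<\gamma<1$ (Section 5).

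We replace it by an equivalence, and we remove the independence assumption. Let $K$ be finite, $0<\gamma<1$ and $a_l=\max_{k\ne m}a_k$. The decisive condition is

$$a_m-a_l\ \ge\ \delta(\gamma)\min\{a_m+a_l,\ 2-a_m-a_l\},\qquad \delta(\gamma)\doteq\frac{-\ln(1-\gamma^2)}{\ln\frac{1+\gamma}{1-\gamma}}. \tag{1}$$

If (1) holds, the credits converge correctly for every stationary ergodic score process with these means, and we identify the exponential rate. If (1) fails, then for some independent, identically distributed (i.i.d.) scores with these means the best predictor loses all its credit with positive probability. This is Theorem 4, our main result.

A second group of results needs neither stationarity nor a fixed gap between mean scores. Under a conditional logarithmic inequality, Theorem 5 determines exactly which credits vanish in a finite or countable bank. Theorem 7 applies this to an $n$-dimensional series produced by one of the predictors plus isotropic Gaussian noise of variance $\tau^2$, scored by a Gaussian function of width $\sigma$. Put $\rho=\sigma^2/\tau^2$. For $\gamma\le1/2$, ICRA succeeds whenever every wrong predictor has infinite total squared distance from the true one if and only if

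$$\gamma\le\rho\left(\frac{\rho+2}{\rho+1}\right)^{1+n/2}.$$

For $1/2<\gamma<1$ we prove that this bound is necessary and that $\gamma\le\rho$ is sufficient. In that range our exact criterion is an integral inequality, which we have not reduced to closed form.

The ICRA recursion has reappeared in online learning as a variant of Prod (Cesa-Bianchi, Mansour & Stoltz, 2007). It is ML-Prod with equal learning rates (Gaillard, Stoltz & van Erven, 2014), and it is the Weighted-Score Update (Freeman et al., 2020). The regret bounds in these two papers are the closest results known to us. For $\gamma\le1/2$ they bound the regret at time $t$ by $\gamma^{-1}\ln(1/q_0^m)+\gamma t$. Together with $\ln(1+z)\le z$, this yields convergence of the credits when $a_m-a_l>\gamma$. Lemma 1 sharpens that argument with linear bounds on the logarithm, of the kind used for multiplicative weights (Arora, Hazan & Kale, 2012). The resulting condition is exact, covers all $\gamma<1$, and has $\delta(\gamma)=\gamma/2+O(\gamma^3)$. The case of equality requires a separate ergodic argument.

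Several other ideas used here have a history. Local stability under random selection is classically decided by mean logarithmic growth rates (Karlin & Liberman, 1974; Benaïm & Schreiber, 2019), and Kroumi (2026) analyzes critical cases for two types in independent environments. Lemma 2 is an instance of this principle. The survival of inferior strategies in a continuous-time analogue was shown by Mertikopoulos and Viossat (2016). Lemma 3 uses the invariant boundary between two basins of attraction, a device familiar from skew products of interval maps (Kan, 1994; Bonifant & Milnor, 2008). Theorem 5 starts from the logarithmic submartingale used in the theory of market survival (Amir, Evstigneev & Schenk-Hoppé, 2013).

Our contribution is the pair of exact global thresholds. Both hold from every positive initial credit vector, and neither depends on the number of predictors.

## 2 Bayesian Time Series Classification

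Let $y_t\in\mathbb R^n$ be adapted to a filtration $(\mathcal F_t)$, and write $E_t$ for conditional expectation given $\mathcal F_{t-1}$. Predictor $k$ issues an $\mathcal F_{t-1}$-measurable prediction $y_t^k$. Its error and score are

$$e_t^k\doteq y_t-y_t^k,\qquad x_t^k\doteq g(e_t^k),\qquad g(y)\doteq\exp\left(-\frac{|y|^2}{2\sigma^2}\right). \tag{2}$$

The Bayesian classifier starts from positive prior probabilities and sets $p_t^k$ proportional to $p_{t-1}^kx_t^k$.

We call predictor $m$ *true* if

$$y_t=y_t^m+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\tau^2I)\ \text{ independent of }\mathcal F_{t-1}, \tag{3}$$

where $\tau>0$. In that case $e_t^k=\varepsilon_t+b_t^k$, with $b_t^k\doteq y_t^m-y_t^k$. The offset $b_t^k$ depends on the past, so the errors of the other predictors are usually not white. Define the *separation event*

$$S\doteq\Big\{\sum_t|b_t^k|^2=\infty\ \text{ for every }k\ne m\Big\}. \tag{4}$$

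Up to an additive constant, $\ln(p_t^k/p_t^m)$ equals $-(2\sigma^2)^{-1}\sum_{s\le t}(|b_s^k|^2+2b_s^k\cdot\varepsilon_s)$. The sum of the noise terms converges where $\sum_s|b_s^k|^2<\infty$, and it is $o(\sum_{s\le t}|b_s^k|^2)$ elsewhere. Hence, for a finite bank, $p_t^m\to1$ exactly on $S$, up to a null set. This classical dichotomy, in the tradition of Kakutani (1948), is the benchmark for Theorem 7.

## 3 The Incremental Credit Assignment Scheme

Fix deterministic initial credits $q_0^k>0$ with sum one. The ICRA recursion is

$$q_t^k=q_{t-1}^k\big[1+\gamma(x_t^k-\mu_t)\big],\qquad \mu_t\doteq\sum_jq_{t-1}^jx_t^j. \tag{5}$$

The normalizing constant of the Gaussian function in (Petridis & Kehagias, 1996) is absorbed here into $\gamma$. **Throughout, $0<\gamma<1$.** The credits then stay positive and sum to one. Until Lemma 6, the scores may be any numbers in $[0,1]$.

If several predictors always have equal scores, the ratios of their credits are constant. We may then *merge* them into one predictor that carries their total credit.

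Put $\phi(z)\doteq\ln(1+\gamma z)$ for $|z|\le1$, so that $\ln q_t^k-\ln q_{t-1}^k=\phi(x_t^k-\mu_t)$. The function $\phi$ is concave and Lipschitz with constant $L\doteq\gamma/(1-\gamma)$. The identity $w-\ln(1+w)=w^2\int_0^1u(1+uw)^{-1}du$ gives

$$\phi(z)\le\gamma z-\gamma^2z^2/4. \tag{6}$$

Let $\alpha\doteq\ln(1+\gamma)$ and $\beta\doteq-\ln(1-\gamma)$. Then $0<\alpha<\beta$ and $\delta(\gamma)=(\beta-\alpha)/(\beta+\alpha)$. Define

$$h_1(x,y)\doteq\alpha x-\beta y,\qquad h_2(x,y)\doteq\alpha(1-y)-\beta(1-x).$$

Direct calculation gives

$$\max_{i=1,2}h_i(x,y)=\frac{\alpha+\beta}{2}\Big[x-y-\delta(\gamma)\min\{x+y,\,2-x-y\}\Big]. \tag{7}$$

Moreover,

$$\phi(x-y)\ge h_i(x,y)\qquad\text{for }x,y\in[0,1],\ i=1,2. \tag{8}$$

Indeed, the difference is concave on the square. It vanishes at three corners and equals $\beta-\alpha$ at the fourth, which is $(1,1)$ for $h_1$ and $(0,0)$ for $h_2$.

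## 4 Convergence

We use Birkhoff's ergodic theorem, the convergence theorem and maximal inequality for nonnegative supermartingales, and one further standard fact (Hall & Heyde, 1980, Chapter 2). If $\xi_t$ is adapted and uniformly bounded, then $\sum_t\xi_t$ and $\sum_t\xi_t^2$ converge almost surely on the event where $\sum_t|E_t\xi_t|$ and $\sum_tE_t\xi_t^2$ are finite. For stationary processes we omit the time index inside expectations.

Three lemmas prepare the main theorem. The bank is finite until Theorem 5.

**Lemma 1** *Let $(h,c)$ be $(h_1,\beta)$ or $(h_2,\alpha)$, and put $V_t^j\doteq\sum_{s\le t}(x_s^j-\mu_s)^2$. For every score sequence and all $j,m,t$,*

$$\frac c\gamma\ln\frac{q_t^j}{q_0^j}+\sum_{s\le t}h(x_s^m,x_s^j)+\frac{c\gamma}{4}V_t^j\ \le\ \ln\frac1{q_0^m}. \tag{9}$$

**Proof:** The function $h$ is affine, with slope $-c$ in its second argument. By (8),

$$\ln\frac1{q_0^m}\ge\ln\frac{q_t^m}{q_0^m}\ge\sum_{s\le t}h(x_s^m,\mu_s)=\sum_{s\le t}h(x_s^m,x_s^j)+c\sum_{s\le t}(x_s^j-\mu_s).$$

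By (6), the last sum is at least $\gamma^{-1}\ln(q_t^j/q_0^j)+\gamma V_t^j/4$. •

**Lemma 2** *Let the score vectors be stationary and ergodic, and suppose $E\phi(x^k-x^j)<0$ for all $k\ne j$.*

*(a) There is an almost surely positive function $R$ of the score sequence such that $q_t^j\to1$ from every initial vector with $1-q_0^j\le R$.*

*(b) If the score vectors are i.i.d. and $P(x^j>\max_{k\ne j}x^k)>0$, then $P(q_t^j\to1)>0$ from every positive initial vector.*

**Proof:** (a) Choose $\eta>0$ so that $E\ln(1+\gamma(x^k-x^j+\eta))<0$ for all $k\ne j$. By the ergodic theorem,

$$\Pi_t^k\doteq\prod_{s\le t}\big(1+\gamma(x_s^k-x_s^j+\eta)\big)\to0$$

almost surely. Hence $M\doteq\sup_{t\ge0}\max_{k\ne j}\Pi_t^k$ lies in $[1,\infty)$. Put $R=\eta/M$ and let $1-q_0^j\le R$.

Suppose $1-q_s^j\le\eta$ for all $s<t$. Then $|\mu_s-x_s^j|\le\eta$ for $s\le t$, so $q_t^k\le q_0^k\Pi_t^k$ for $k\neq j$. It follows that $1-q_t^j\le RM=\eta$. By induction these bounds hold for all $t$, and $q_t^j\to1$.

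(b) For some $\Delta>0$, the event $A=\{x^j\ge x^k+\Delta\text{ for all }k\ne j\}$ has positive probability. A step at which $A$ occurs multiplies $1-q^j$ by at most $1-\gamma\Delta q^j$. Choose $r>0$ with $P(R\ge r)>0$, and $N$ with $(1-\gamma\Delta q_0^j)^N\le r$. If $A$ occurs at the first $N$ steps, then $1-q_N^j\le r$. Applying (a) to the scores after time $N$ gives $P(q_t^j\to1)\ge P(A)^NP(R\ge r)>0$. •

For two predictors with score difference $d_t=x_t^1-x_t^2$, the log-odds $z_t=\ln(q_t^1/q_t^2)$ satisfy $z_t=z_{t-1}+f(z_{t-1},d_t)$, where

$$f(z,d)\doteq\phi\big((1-\pi(z))d\big)-\phi\big(-\pi(z)d\big),\qquad \pi(z)\doteq\frac1{1+e^{-z}}.$$

**Lemma 3** *Let $d_t\in[-1,1]$ be stationary and ergodic, with $E(d)>0$ and $E\phi(d)\ge0$. With probability one, $z_t\to+\infty$ for every real sequence satisfying*

$$z_t\ge z_{t-1}+f(z_{t-1},d_t)-\zeta_t$$

*with $\zeta_t\ge0$ and $\sum_t\zeta_t<\infty$.*

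**Proof:** The derivative of $\phi((1-\pi)d)-\phi(-\pi d)$ with respect to $\pi$ is

$$\frac{\gamma^2d^2}{(1+\gamma(1-\pi)d)(1-\gamma\pi d)}.$$

So the bounded function $f$ is nondecreasing in $z$, and $f(z,d)\ge\phi(d)$, strictly if $d\ne0$. In particular, $F_d(z)\doteq z+f(z,d)$ is an increasing homeomorphism of $\mathbb R$.

Work on the space of sequences $(d_t)$, with shift $T$. Let $U$ be the infimum of the initial values for which the exact recursion $z_t=F_{d_t}(z_{t-1})$ tends to $+\infty$. By monotonicity the infimum may be taken over the rationals, so $U$ is measurable. Since $E\phi(-d)\le-\gamma E(d)<0$, Lemma 2(a) applies to the two scores $\max(d_t,0)$ and $\max(-d_t,0)$. It shows that $U<+\infty$ almost surely.

By construction $U\circ T=F_{d_1}(U)$, with $F_d(\pm\infty)=\pm\infty$. The event $\{U>-\infty\}$ is therefore invariant, and has probability zero or one. If it had probability one, then

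$$\frac{U\circ T^t-U}{t}=\frac1t\sum_{s=0}^{t-1}f(U,d_1)\circ T^s.$$

The left side tends to zero in probability, by stationarity. The right side tends almost surely to $Ef(U,d_1)>E\phi(d)\ge0$. This contradiction shows that $U=-\infty$ almost surely. Thus all exact solutions tend to $+\infty$.

For a perturbed sequence, put $w_t=z_t-\sum_{s>t}\zeta_s\le z_t$. Then

$$w_t\ge w_{t-1}+f(z_{t-1},d_t)\ge F_{d_t}(w_{t-1}).$$

Hence $w_t$ dominates the exact solution started at $w_0$. •

We are ready for the main result.

**Theorem 4** *Let $2\le K<\infty$ and $0<\gamma<1$, and fix positive initial credits. Let $a_1,\dots,a_K\in[0,1]$ have a unique maximum $a_m$, and choose $l\neq m$ with $a_l=\max_{k\ne m}a_k$. The following are equivalent.*

*(i) Inequality (1) holds.*

*(ii) For every stationary ergodic score process with means $a_1,\dots,a_K$, $q_t^m\to1$ with probability one.*

*(iii) For every i.i.d. sequence of score vectors with these means, $q_t^m\to1$ with probability one.*

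*Under (i), every process in (ii) satisfies, almost surely and for each $k\ne m$,*

$$\lim_{t\to\infty}\frac1t\ln q_t^k=E\phi(x^k-x^m)\le\ln\big(1-\gamma(a_m-a_k)\big)<0. \tag{10}$$

*If (1) is strict, then $q_t^m\to1$ exponentially fast on every deterministic score sequence whose time averages tend to $a_1,\dots,a_K$.*

**Remarks:** First, $\beta/\alpha$ increases from $1$ to $\infty$ with $\gamma$, so $\delta$ increases from $0$ to $1$. Thus (1) is an upper bound on the step. Second, no mixing assumption is made. The equivalence of (ii) and (iii) says that ergodic dependence never lowers the threshold. Third, the theorem concerns all laws with given means, and a particular law may give convergence although (1) fails. Finally, strictness cannot be dropped from the deterministic statement, as Example 2 shows.

**Proof:** Assume (i). By (7), we may choose $h\in\{h_1,h_2\}$ with $h(a_m,a_l)\ge0$, strictly so if (1) is strict. Since $h$ is strictly decreasing in its second argument, $h(a_m,a_j)\ge h(a_m,a_l)$ for all $j\ne m$. Whenever the time averages converge to the $a_k$, the sum in (9) is $t\,h(a_m,a_j)+o(t)$. This proves the deterministic statement.

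*(i) implies (ii).* Merge predictors whose scores are almost surely equal. Predictor $m$ is not affected. For each $j\ne m$, the process $x_t^m-x_t^j$ satisfies the hypotheses of Lemma 3, because (8) gives $E\phi(x^m-x^j)\ge h(a_m,a_j)\ge0$.

Fix a sample path on which the conclusion of Lemma 3 holds for all these processes, and on which the time averages of all the functions $x^k$, $(x^k-x^j)^2$ and $\phi(x^k-x^j)$ tend to their means. Such paths have probability one.

Suppose that $q_t^m\not\to1$ on this path. Then there are $j\ne m$ and $\eta\in(0,1/2)$ for which

$$\mathcal T\doteq\{t:q_t^j\ge\eta\}$$

is infinite. Write $V_t=V_t^j$, $d_t=x_t^m-x_t^j$ and $Q_t=\sum_{k\notin\{j,m\}}q_t^k$. We will show that $Q_t$ is summable, and then apply Lemma 3.

*Step 1: the other credits are small shortly before the times in $\mathcal T$.* Along $\mathcal T$, inequality (9) gives

$$t\,h(a_m,a_j)+\frac{c\gamma}4V_t\le o(t).$$

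Hence $h(a_m,a_j)=0$, so that $a_j=a_l$, and $V_t=o(t)$ along $\mathcal T$.

For $k\notin\{j,m\}$ we have $a_k\le a_j$ and $P(x^k\ne x^j)>0$. By (6), $\lambda_k\doteq E\phi(x^k-x^j)<0$. The Lipschitz property and the Cauchy–Schwarz inequality give

$$\ln q_s^k\le s\lambda_k+o(s)+L\sqrt{sV_s}. \tag{11}$$

Since $V_s$ is nondecreasing, it follows that $\max_{t/2\le s\le t}Q_s\to0$ as $t\to\infty$ in $\mathcal T$.

*Step 2: every large $t\in\mathcal T$ is preceded by an element of $\mathcal T$ in $[t/2,3t/4]$.* The definition of $\mu$ gives

$$\big|\mu_{s+1}-x_{s+1}^j-q_s^md_{s+1}\big|\le Q_s. \tag{12}$$

Suppose the claim fails for infinitely many $t\in\mathcal T$. For large such $t$ and all $s\in[t/2,3t/4]$, we have $q_s^m\ge1-\eta-Q_s\ge1/2$. Then (12) implies

$$(\mu_{s+1}-x_{s+1}^j)^2\ge d_{s+1}^2/4-2Q_s.$$

Summing over these $s$ yields $V_t\ge tE(d^2)/16-o(t)$. Since $E(d^2)>0$, this contradicts Step 1.

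*Step 3: reduction to two predictors.* For large $s$, let $t$ be the least element of $\mathcal T$ with $t\ge s$. The element supplied by Step 2 is smaller than $s$, so $t<2s$. Thus $V_s\le V_t=o(s)$, now along all integers $s$. By (11), $Q_s$ decays exponentially.

Put $z_t=\ln(q_t^m/q_t^j)$. Then $\pi(z_t)=q_t^m/(1-Q_t)$ differs from $q_t^m$ by at most $Q_t$. By (12),

$$|\mu_t-x_t^j-\pi(z_{t-1})d_t|\le2Q_{t-1}.$$

Consequently,

$$z_t-z_{t-1}=\phi(x_t^m-\mu_t)-\phi(x_t^j-\mu_t)\ge f(z_{t-1},d_t)-4LQ_{t-1}.$$

Lemma 3 gives $z_t\to\infty$, and so $q_t^j\le e^{-z_t}\to0$. This contradicts the choice of $j$ and proves (ii).

We now have $|\mu_t-x_t^m|\le1-q_{t-1}^m\to0$. The limit in (10) follows from the Lipschitz property and the ergodic theorem. The bound in (10) is Jensen's inequality.

*(ii) implies (iii).* An i.i.d. sequence is stationary and ergodic.

*(iii) implies (i).* Suppose that (1) fails. By (7), both $h_1(a_m,a_l)$ and $h_2(a_m,a_l)$ are negative. In particular $a_l>0$ and $a_m<1$. Let $W$ be uniform on $[0,1]$, and put

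$$B^m=\mathbf 1\{W\le a_m\},\qquad B^l=\mathbf 1\{W>1-a_l\}.$$

The pair $(B^m,B^l)$ avoids $(1,1)$ if $a_m+a_l\le1$, and avoids $(0,0)$ otherwise. So for one of $i=1,2$, equality holds in (8) at every value of the pair. Therefore $E\phi(B^m-B^l)=h_i(a_m,a_l)<0$.

For $0<\eta<1/2$, define

$$x^m=(1-\eta)B^m+\eta a_m,\qquad x^l=(1-\eta)B^l+\eta a_l,\qquad x^k=\frac{a_k}{a_l}x^l\quad(k\ne m,l).$$

These scores have the prescribed means, and $E\phi(x^m-x^l)<0$ for small $\eta$. Take independent copies of this vector, and merge with $l$ all predictors with $a_k=a_l$. Every remaining $k\ne m,l$ has $x^k<x^l$. On the event $\{W>\max(a_m,1-a_l)\}$, which has positive probability, also $x^m<x^l$. Lemma 2(b), with $j=l$, shows that $P(q_t^m\to0)>0$. •

When all $a_k$ are positive, the scores in this last construction lie in $(0,1)$. They are therefore values of the Gaussian function (2) at suitable i.i.d. errors.

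We next drop stationarity, and use conditional laws in place of mean scores.

**Theorem 5** *Let the bank be finite or countable, with positive initial credits and adapted scores. Suppose that, for some $m$,*

$$E_t\,\phi(x_t^m-x_t^k)\ge0\quad\text{almost surely, for all }k\text{ and }t. \tag{13}$$

*Then $\Delta_t^k\doteq E_t(x_t^m-x_t^k)\ge0$. With probability one, $q_t$ converges in $\ell^1$ to a probability vector $q_\infty$, and for every $k$*

$$q_\infty^k=0\iff\sum_t\Delta_t^k=\infty.$$

**Remarks:** The advantages $\Delta_t^k$ may tend to zero, and no uniformity in $k$ is required. For i.i.d. scores with their natural filtration, $\Delta_t^k=a_m-a_k$. So (13) restores the conclusion of Petridis and Kehagias, even for a countable bank.

**Proof:** By (6) and (13),

$$E_t(x_t^m-x_t^k)^2\le\frac4\gamma\Delta_t^k. \tag{14}$$

In particular $\Delta_t^k\ge0$. By concavity,

$$E_t\phi(x_t^m-\mu_t)\ge\sum_kq_{t-1}^kE_t\phi(x_t^m-x_t^k)\ge0.$$

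Thus $-\ln q_t^m$ is a nonnegative supermartingale. It has a finite limit, so $\inf_tq_t^m>0$ almost surely.

Put $D_t=\sum_kq_{t-1}^k\Delta_t^k$. From (5),

$$E_tq_t^k=q_{t-1}^k(1+\gamma D_t-\gamma\Delta_t^k).$$

For $k=m$ this gives $\gamma E\sum_tq_{t-1}^mD_t\le1$. Hence $\sum_tD_t<\infty$ almost surely, and the predictable products $G_t=\prod_{s\le t}(1+\gamma D_s)$ increase to a finite limit.

For each $k$, the process $Y_t^k=q_t^k/G_t$ satisfies

$$E_tY_t^k=Y_{t-1}^k-\gamma q_{t-1}^k\Delta_t^k/G_t.$$

It is a nonnegative supermartingale, so it converges, and its predictable decrements have finite expected sum. Therefore $q_t^k$ has a limit $q_\infty^k$, and $\sum_tq_{t-1}^k\Delta_t^k<\infty$ almost surely. If $\sum_t\Delta_t^k=\infty$, the limit must be zero.

For the converse, put $\xi_t=x_t^k-\mu_t$. Then $E_t\xi_t=D_t-\Delta_t^k$. By convexity and (14),

$$E_t\xi_t^2\le2E_t(x_t^k-x_t^m)^2+2\sum_jq_{t-1}^jE_t(x_t^m-x_t^j)^2\le\frac8\gamma(\Delta_t^k+D_t).$$

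On $\{\sum_t\Delta_t^k<\infty\}$, both $\sum_t\xi_t$ and $\sum_t\xi_t^2$ therefore converge almost surely. So does $\sum_t\phi(\xi_t)$, which means that $q_\infty^k>0$.

It remains to exclude escape of mass in a countable bank. The maximal inequality gives, for $\eta>0$,

$$P\Big(\sup_t\sum_{k>N}Y_t^k>\eta\Big)\le\frac1\eta\sum_{k>N}q_0^k.$$

The supremum decreases with $N$, so it tends to zero almost surely. Since $\sup_tG_t<\infty$, the tails of $q_t$ are small uniformly in $t$. Coordinatewise convergence thus implies convergence in $\ell^1$. •

We now specialize to the Gaussian score (2) and the model (3). With $\rho=\sigma^2/\tau^2$ and $\varepsilon\sim N(0,\tau^2I)$, define

$$\lambda(b)\doteq E\phi\big(g(\varepsilon)-g(\varepsilon+b)\big),\qquad \gamma_c\doteq\rho\left(\frac{\rho+2}{\rho+1}\right)^{1+n/2}.$$

**Lemma 6** *(a) If $\gamma>\gamma_c$, then $\lambda(b)<0$ for all sufficiently small $b\ne0$.*

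*(b) If $\gamma\le\rho$, then $\lambda(b)\ge0$ for all $b$.*

*(c) If $\gamma\le\min\{1/2,\gamma_c\}$, then $\lambda(b)\ge0$ for all $b$.*

**Proof:** Rescale so that $\sigma=1$. The noise density is proportional to $g^\rho$. For $b\neq0$, put $g_b=g(\cdot+b)$, $w=g-g_b$ and $s=|b|^2/2$. Then $\lambda(b)$ is a positive multiple of $\Lambda\doteq\int g^\rho\phi(w)$, where the integral is over $\mathbb R^n$. Since $|\nabla g|^2\le\exp(-1)<3/8$,

$$w^2\le\min\{1,\,3s/4\}. \tag{15}$$

Completing the square gives

$$\int g^ig_b^{\,j}=\Big(\frac{2\pi}{i+j}\Big)^{n/2}\exp\Big(-\frac{ij\,s}{i+j}\Big).$$

Let $\kappa=\rho/(\rho+1)$ and $C=(2\pi)^{n/2}(\rho+2)^{-1-n/2}$. Expanding $w$ and $w^2$, we obtain

$$\int g^\rho w=C\gamma_c\,m_1(s),\qquad \frac12\int g^\rho w^2=C\,m_2(s), \tag{16}$$

where

$$m_1(s)=\int_0^se^{-\kappa u}du,\qquad m_2(s)=\int_0^s\Big[(\rho+1)e^{-\frac{\rho+1}{\rho+2}u}-\rho\, e^{-\frac{2\rho}{\rho+2}u}\Big]du.$$

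(a) By (15), $\phi(w)=\gamma w-\frac12\gamma^2w^2(1+o(1))$ uniformly as $s\to0$. Both $m_1(s)$ and $m_2(s)$ equal $s+o(s)$. Hence $\Lambda=C\gamma(\gamma_c-\gamma+o(1))s$, which is negative for small $s$.

(b) We claim that, for $u,v\in(0,\gamma]$,

$$u^\rho\ln(1+u-v)\ge\frac{u^{\rho+1}-v^{\rho+1}}{\rho+1}. \tag{17}$$

The left side minus the right side vanishes at $v=u$. Its derivative in $v$ has the sign of $1+u-v-z^\rho$, where $z=u/v$. If $v>u$, then

$$z^\rho\le z^\gamma\le1-\gamma(1-z)\le1-v(1-z)=1+u-v.$$

If $v<u$, then

$$z^\rho\ge1+\rho\ln z\ge1+u(1-1/z)=1+u-v.$$

So the difference is minimal at $v=u$, and (17) follows. Substitute $u=\gamma g$ and $v=\gamma g_b$, and integrate. The right side has integral zero by translation invariance. Thus $\Lambda\ge0$.

(c) By (b) we may assume $\rho<1/2$. Split $\phi$ into its odd and even parts:

$$\phi(w)=\operatorname{artanh}(\gamma w)+\tfrac12\ln(1-\gamma^2w^2).$$

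The function $\chi(w)=\operatorname{artanh}(\gamma w)-\gamma w$ is odd and has the sign of $w$. The reflection $y\mapsto-y-b$ interchanges $g$ and $g_b$. Hence

$$\int g^\rho\chi(w)=\frac12\int(g^\rho-g_b^\rho)\chi(w)\ge0.$$

For the even part, note that for $0\le z\le1/4$,

$$-\ln(1-z)\le z+\frac{z^2}{2(1-z)}\le z\Big(1+\frac{2z}3\Big).$$

Take $z=\gamma^2w^2$ and use (15) and (16). This yields

$$\Lambda\ge C\gamma\big[\gamma_c\,m_1(s)-\gamma\,H(s)\,m_2(s)\big],\qquad H(s)\doteq1+\tfrac18\min\{s,4/3\}.$$

Since $\gamma\le\gamma_c$, it suffices to show that $m_1\ge Hm_2$.

Bernoulli's inequality gives $(1+\rho)X-\rho Y\le X^{1+\rho}Y^{-\rho}$ for $X,Y>0$. Applying it to the integrand of $m_2$, we get

$$m_2(s)\le\bar m(s)\doteq\int_0^se^{-\kappa'u}du,\qquad\kappa'=\frac{1+2\rho-\rho^2}{\rho+2}.$$

For $\rho<1/2$ we have $0<\kappa'\le1$ and

$$\kappa'-\kappa=\frac{1+\rho-\rho^3}{(\rho+1)(\rho+2)}\ge\frac13,$$

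the last inequality being equivalent to $\rho^2+3\rho^3\le1$.

Let $Z_s$ have density proportional to $e^{-\kappa'u}$ on $[0,s]$. Then

$$\frac{m_1(s)}{\bar m(s)}=Ee^{(\kappa'-\kappa)Z_s}\ge1+\tfrac13E(Z_s).$$

With $x=\kappa's/2$, the inequality $\coth x-1/x\le x/3$ gives

$$E(Z_s)=\frac s2\Big(1-\coth x+\frac1x\Big)\ge\frac s2\Big(1-\frac s6\Big).$$

For $s\le4/3$ this is at least $7s/18\ge3s/8$. Since $E(Z_s)$ increases with $s$, we have $E(Z_s)\ge\frac38\min\{s,4/3\}$ for all $s$. Therefore $m_1\ge H\bar m\ge Hm_2$. •

For fixed $\gamma,\sigma,\tau,n$, call ICRA *universally consistent* if $q_t^m\to1$ almost surely on the separation event (4), for every finite or countable bank with a true predictor $m$ and every positive initial credit vector.

**Theorem 7** *Assume the Gaussian score (2), the model (3), and $0<\gamma<1$.*

*(a) ICRA is universally consistent if and only if $\lambda(b)\ge0$ for all $b\in\mathbb R^n$. In that case, with probability one, the credits converge in $\ell^1$, and $q_t^k\to0$ exactly when $\sum_t|b_t^k|^2=\infty$.*

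*(b) For $\gamma\le1/2$, ICRA is universally consistent if and only if $\gamma\le\gamma_c$.*

*(c) For $1/2<\gamma<1$, the condition $\gamma\le\gamma_c$ is necessary and the condition $\gamma\le\rho$ is sufficient.*

**Remarks:** The predictors may be nonlinear, time varying or unstable, and may have unbounded memory. For a finite bank, universal consistency makes ICRA succeed on exactly the same event as the Bayesian classifier of Section 2, up to a null set. If the score width matches the noise, so that $\rho=1$, this holds for every $\gamma<1$.

**Proof:** Since $b_t^k$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$, the left side of (13) equals $\lambda(b_t^k)$. A Gaussian integral gives

$$\Delta_t^k=\Big(\frac{\sigma^2}{\sigma^2+\tau^2}\Big)^{n/2}\Big[1-\exp\Big(-\frac{|b_t^k|^2}{2(\sigma^2+\tau^2)}\Big)\Big].$$

Thus $\sum_t\Delta_t^k$ and $\sum_t|b_t^k|^2$ are finite together. If $\lambda\ge0$ everywhere, Theorem 5 gives universal consistency and the stated description of the limit.

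Conversely, suppose $\lambda(b)<0$. Take $y_t=\varepsilon_t$ and the two constant predictors $y_t^1=0$ and $y_t^2=-b$. Predictor 1 is true, and $S$ is the whole sample space. The scores are i.i.d. with $E\phi(x^1-x^2)=\lambda(b)<0$, which also forces $P(x^2>x^1)>0$. By Lemma 2(b), $q_t^1\to0$ with positive probability. This proves (a). Parts (b) and (c) follow from (a) and Lemma 6. •

## 5 Examples

**1. White Gaussian Errors.** Fix any $\gamma\in(0,1)$ and use the score (2). Let $e_t^1\sim N(0,1)$ and $e_t^2\sim N(0,v)$, with all these variables independent. For $v>1$ we have $a_1>a_2$. At $v=1$, inequality (6) gives $E\phi(x^1-x^2)<0$, and by continuity this persists for $v$ slightly above 1. By Lemma 2(b), the worse predictor then receives all the credit with positive probability. So no fixed step, however small, makes the theorem of Petridis and Kehagias valid for all gaps.

**2. The Threshold Itself.** Let $\gamma=(\sqrt5-1)/2$. Then $\beta=2\alpha$ and $\delta(\gamma)=1/3$. Repeat the three score vectors $(0,1),(1,0),(1,0)$ periodically, starting at a uniformly random phase. This process is stationary and ergodic with means $(2/3,1/3)$, so equality holds in (1). Theorem 4 gives $q_t^1\to1$ from every positive initial vector.

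Now take the deterministic periodic sequence, and insert one extra vector $(0,1)$ after the periods numbered $1,4,9,\dots$. The limiting averages are unchanged. However, $A_t\doteq\sum_{s\le t}\phi(x_s^1-x_s^2)$ now decreases like a negative multiple of $\sqrt t$, so $\sum_te^{A_t}<\infty$. Choose the initial log-odds $z_0$ with $2Le^{z_0+1}\sum_{t\ge0}e^{A_t}\le1$. Since $f(z,d)\le\phi(d)+2Le^z$, induction gives $z_t\le z_0+A_t+1$. Hence $q_t^1\to0$. At the threshold, convergence of the averages cannot replace stationarity and ergodicity.

**3. Width of the Score Function.** Take a scalar series satisfying (3), with $\gamma=1/2$. If $\tau^2=4\sigma^2$, then $\gamma_c\approx0.604$, and ICRA is universally consistent. If $\tau^2=5\sigma^2$, then $\gamma_c\approx0.496$. In this case ICRA prefers, with positive probability, a slightly biased constant predictor to the true one, although the Bayesian classifier with the same $\sigma$ succeeds almost surely.

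## 6 Conclusions

For a finite bank and $0<\gamma<1$, inequality (1) is the exact condition on the mean scores that guarantees correct convergence of ICRA. It is necessary already for i.i.d. scores and sufficient for all stationary ergodic scores. In its strict form it is sufficient for every individual sequence with the given averages.

When the bank contains the true predictor, and both noise and score are isotropic Gaussian, a condition on the step replaces the condition on the gap. Under that condition no stationarity is needed, and countable banks are allowed. The condition is exactly $\gamma\le\gamma_c$ for $\gamma\le1/2$. We leave open whether universal consistency also holds throughout the remaining range, where $\max\{1/2,\rho\}<\gamma<1$ and $\gamma\le\gamma_c$.
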